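\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{properties}[theorem]{Properties}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\eu}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tar}{\phi_{\mathrm{tar}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}

\title{Sharp approximation rates for image registration\\ with stationary velocity fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
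We study how well two images can be matched by a linear transport equation whose velocity field is independent of time and has Lipschitz constant at most $L$. Such fields generate few transformations, and topological obstructions rule out uniform approximation in general. We determine the approximation rates in $L^p$, $1\le p<\infty$. In dimension $d\ge3$, every bi-Lipschitz transformation is approximated at the rate $L^{-1-(d-1)/p}$. This rate is exact for a fixed smooth diffeomorphism, and it is the exact worst-case rate for Lipschitz gray-value images. In the plane, the optimal exponent for transformations drops to $1/2$. For $d\geq 3$, we deduce the worst-case order of the optimal value of $W^{1,\infty}$-regularized image registration and of its relaxation in Orlicz spaces.
\end{abstract}

\section{Introduction}

Deformable image registration often obtains its transformations as flows of velocity fields, since this makes them invertible by construction. The field may depend on time \cite{Beg}, but stationary fields are much cheaper to store and to integrate, and they underlie many methods in practical use \cite{Arsigny,Ashburner}. The accuracy lost by this restriction has mainly been examined by experiment: \cite{Hernandez} reports results similar to those of time-dependent fields, while \cite{Bostelmann} reports difficulties with large deformations. The question takes a quantitative form in the model of Haubner and Clason \cite{HC}, which for an $L^p$ discrepancy reads
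\begin{equation}\label{eq:problem}
\begin{aligned}
\min_v\ &\|\phi(\cdot,1)-\tar\|_{L^p(\Omega)}^p+\beta\Psi_\gamma(v)+\frac\alpha2\|v\|_{H^{1+\sigma}(\Omega)^d}^2\\
&\text{s.t.}\quad \partial_t\phi+v\cdot\nabla\phi=0\ \text{ in }\Omega\times(0,1),\qquad \phi(\cdot,0)=\phi_0 .
\end{aligned}
\end{equation}
Here $v$ is stationary and vanishes on $\partial\Omega$, $\sigma\in(0,\frac12)$, $\Psi_0$ is a norm on $W^{1,\infty}_0(\Omega)^d$, and $\Psi_\gamma$, $\gamma>0$, is the relaxation \eqref{eq:psi} of this norm. Existence of minimizers and consistency of relaxation and discretization are proved in \cite{HC}. That analysis leaves open how well a stationary field can match the images at all.

We address this question on $\Omega=(0,1)^d$, $d\ge2$, for $p\in[1,\infty)$. Let $V_L$ be the set of $L$-Lipschitz vector fields on $\R^d$ that vanish outside $\Omega$, and let $X_t^v$ be the flow of $v$. The state in \eqref{eq:problem} is $\phi_0\circ X_{t}^{-v}$, so we consider
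\[
\mathcal M_p(\phi_0,\tar,L)\coloneqq\inf_{v\in V_L}\|\phi_0\circ X_1^v-\tar\|_{L^p(\Omega)},\qquad
e_p(f,L)\coloneqq\inf_{v\in V_L}\|X_1^v-f\|_{L^p(\Omega)}.
\]
If $\tar=\phi_0\circ f$, then $\mathcal M_p\le\Lip(\phi_0)\,e_p(f,L)$, with equality for the $d$-channel image $\phi_0=\id$. Our main result, Theorem~\ref{thm:main}, states that every bi-Lipschitz map $f:\overline\Omega\to\overline\Omega$ satisfies
\begin{equation}\label{eq:rates}
e_p(f,L)\le C\begin{cases}L^{-1-(d-1)/p}&\text{if }d\ge3,\\ (\ln L/L)^{1/2}&\text{if }d=2,\end{cases}
\end{equation}
and that both exponents are optimal, already for fixed smooth diffeomorphisms. For $d\ge3$, the upper and lower bounds agree up to a constant. They also give the worst-case order of $\mathcal M_p$ among Lipschitz gray-value images that a time-dependent field with Lipschitz constant one matches exactly. For instance, for $d=3$, $p=2$, and $\alpha\to0^+$, the worst-case optimal value of \eqref{eq:problem} is of order $\beta^{4/5}$, whereas time-dependent fields achieve the order $\beta$.

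That few diffeomorphisms embed in a flow goes back to Palis \cite{Palis}; see \cite{RK} for results in the uniform topology and for remedies that use several flows or an additional dimension. Liu, L\"u, and Zuazua \cite{LLZ} show that one stationary field can interpolate finitely many points but cannot exchange and compress two balls. In particular, $e_\infty(f,L)$ need not tend to zero. As they point out, this obstruction does not concern weaker topologies. De Nitti and Fern\'andez-Real \cite{DF} transport one measure to another by a stationary field, which for $d\ge2$ leaves the map free. Approximation of a prescribed map in $L^p$ is known for general diffeomorphisms \cite{BG} and for time-dependent flows \cite{LLS,RZ}. We are not aware of earlier bounds of the type \eqref{eq:rates}, or of corresponding lower bounds, for a single stationary field.

Our proofs draw on several known ideas. As in \cite{LLS,RZ}, we compress small cells and move them to their targets. Without time dependence, all cells have to be handled by the same field, and fast routes displace the points next to them. We control this effect by a volume expansion argument in the spirit of \cite{Rantzer}. For $d\ge3$, the routes form a hierarchy that resembles a fat-tree \cite{Leiserson}. Its top level consists of tubes of width $1/L$ in which the error is of order $1/L$, which explains the first exponent in \eqref{eq:rates}. In the plane, routes cannot cross, and we lead them in parallel along one curve, similarly to \cite{PW}. The lower bounds use that $X_1^v$ commutes with $X_t^v$. We combine this with Smale's solenoid and horseshoe \cite{Smale} and, in the plane, with a continuous version of Leighton's method for crossing numbers \cite{Leighton}.

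\subsection*{Overview}
Section~\ref{sec:framework} lists properties of a system of boxes and paths under which a stationary field approximates a given map. Section~\ref{sec:upper} constructs such systems, and Section~\ref{sec:lower} proves the lower bounds. In Section~\ref{sec:registration}, we combine these results and apply them to \eqref{eq:problem}. Two auxiliary lemmas are proved in the appendix.

\section{Conceptual framework}\label{sec:framework}

We write $q\coloneqq p+d-1$, $\|\cdot\|_p\coloneqq\|\cdot\|_{L^p(\Omega)}$, and $\mathbf 1\coloneqq(1,\dots,1)$. For $K\ge1$, let $\mathcal F_K$ be the set of $K$-Lipschitz maps $f:\overline\Omega\to\overline\Omega$ with $|f^{-1}(A)|\le K|A|$ for all Borel sets $A$. Every bi-Lipschitz map of $\overline\Omega$ into itself belongs to some $\mathcal F_K$. Constants $c,C>0$ may change from line to line. They may depend on $d$, $p$, $K$, and in Section~\ref{sec:lower} on the fixed example, but not on $L$, on $v$, or on the scales in our constructions.

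For $v\in V_L$, the map $X_t=X_t^v$ is $\eu^{L|t|}$-Lipschitz, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:taylor}
|X_t(x)-x-tv(x)|\le Lt^2|v(x)|\qquad\text{if }L|t|\le1.
\end{equation}
We also use Liouville's formula $\det\nabla X_t=\exp\int_0^t(\Div v)\circ X_s\dd s$, which holds almost everywhere. Finally, let $h\ge0$ be $1$-Lipschitz. A $C$-Lipschitz field on a subset of $\Omega$ that is bounded by $C\min(h,\dist(\cdot,\partial\Omega))$ extends to a field in $V_{C'}$ that is bounded by $C'h$. This follows by applying McShane's extension to each component and truncating.

\subsection{Routing schemes}

A \emph{routing scheme} for $f\in\mathcal F_K$ consists of finitely many disjoint closed axis-parallel boxes $B_i\subset\Omega$, simple polygonal paths $\Gamma_i\subset\Omega$ from a corner $a_i$ of $B_i$ to a point $a_i'$, a field $u_0\in V_{C_0}$, a $1$-Lipschitz function $h:\overline\Omega\to(0,\infty)$, and numbers $\delta\in(0,\frac12)$ and $D\ge\ln(1/\delta)$ that have the properties below. Here $C_0$ is a sufficiently large constant that depends only on $d$.

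\begin{properties}[shape and separation]~
\begin{enumerate}[label=(\textsc{p}\arabic*)]
\item\label{p:shape} The side lengths of each box are at least $\delta$ and differ by a factor of at most $4$. Each segment of a path is parallel to a coordinate axis or to a vector in $\{-1,1\}^d$. The first segment of $\Gamma_i$ has the diagonal direction that points away from $B_i$ in every coordinate.
\item\label{p:sep} Each segment has length at least $\delta$. It has distance at least $\delta$ from $\partial\Omega$, from the other paths, and from the nonadjacent segments of its own path. It also has distance at least $\delta$ from every box, except that the first segment of $\Gamma_i$ touches $B_i$.
\end{enumerate}
\end{properties}

\begin{properties}[velocity, travel time, and resolution]~
\begin{enumerate}[label=(\textsc{p}\arabic*)]
\setcounter{enumi}{2}
\item\label{p:vel} On each segment, $u_0$ is a nonnegative multiple of the direction of travel. It vanishes at all vertices of the paths, including their endpoints.
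\item\label{p:time} For all $i$, we have $\int_{\Gamma_i}(|u_0|+\delta)^{-1}\dd\mathcal H^1\le D$.
\item\label{p:res} We have $\delta+|u_0|\le C_0h$ on $\Omega$, $\diam B_i\le C_0h$ on $B_i$, and $|a_i'-f(a_i)|\le C_0h(f(a_i))$.
\end{enumerate}
\end{properties}

\subsection{Realization by a stationary field}

The following estimate does not depend on the number of paths.

\begin{theorem}\label{thm:real}
Let properties \ref{p:shape}--\ref{p:res} hold, and let $N\coloneqq\Omega\setminus\bigcup_iB_i$. Then there is a $v\in V_{CD}$ with
\[
\|X_1^v-f\|_p\le C\bigl(\|h\|_p+|N|^{1/p}+\eu^{-D/p}\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: transport along the paths.} Round each interior vertex of $\Gamma_i$ by the circular arc that is tangent to the two adjacent segments at distance $\delta/10$ from the vertex. Only finitely many angles occur. By \ref{p:sep}, the resulting $C^{1,1}$ curve therefore has curvature at most $C/\delta$ and reach at least $c\delta$. Fix $\rho=c\delta\le\delta/10$ smaller than half the reach, and let $T_i$ be the closed $\rho$-neighborhood of the curve. The nearest point projection $\pi$ onto the curve is $2$-Lipschitz on $T_i$ \cite[Thm.~4.8]{Federer}. Let $s(x)$ be the arc length from $a_i$ to $\pi(x)$ and $\tau(x)$ the unit tangent at $\pi(x)$. Let $\chi(x)$ be $0$ if the remaining arc length is at most $\delta/4$, $1$ if it is at least $\delta/2$, and affine in this length in between. On the tubes $T_i$, define
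\[
u\coloneqq\chi\,(|u_0\circ\pi|+\delta)\,\tau .
\]
At distance more than $\delta$ from the vertices, $\chi\tau$ is locally constant and $u=u_0\circ\pi+\delta\tau$. Within distance $2\delta$ of a vertex, $|u_0\circ\pi|\le C\delta$ by \ref{p:vel}, and $\chi\tau$ is $C/\delta$-Lipschitz. Hence $|u-u_0|\le C\delta$, and $|u(x)-u(y)|\le C|x-y|$ if $|x-y|\le\rho$, since such points lie in the same tube. These two bounds show that $u-u_0$ is $C$-Lipschitz on $\bigcup_iT_i$. Extending this difference, we obtain $u\in V_C$ with $|u|\le|u_0|+C\delta$ everywhere.

Consider a trajectory of $u$ in $T_i$. While $s=0$, it moves with speed $\delta$ in the initial direction $\tau_i$ of $\Gamma_i$, and its distance to $a_i$ does not increase. Once $s>0$, its distance to the curve is constant and $\dot s\ge\frac12\chi(|u_0\circ\pi|+\delta)$. Thus it stays in $T_i$. Rounding increases the integral in \ref{p:time} by at most a constant factor, so the trajectory is within $\delta$ of $a_i'$ at all times $t\ge CD$. By \ref{p:shape} and \ref{p:sep}, $T_i$ meets no box other than $B_i$, and $s=0$ on $T_i\cap B_i$.

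\emph{Step 2: collection inside the boxes.} For $y\in[0,1]^d\setminus\{0\}$, let $\bar y$ be the mean of its coordinates, and set
\[
m(y)\coloneqq\min_j\min(y_j,1-y_j),\qquad\theta\coloneqq\frac m{\bar y}\in[0,1],\qquad W(y)\coloneqq m(y)\Bigl(\frac12\mathbf 1-\frac y{\bar y}\Bigr).
\]
The field $W$ is Lipschitz and vanishes on the boundary of the cube. If $m=y_j$, then $W_j=m(\frac12-\theta)$. If $m=1-y_j$, then $y_j\ge\bar y$ and $-W_j\ge m/2$. Since $\Div(y/\bar y)=(d-1)/\bar y$, we obtain
\begin{equation}\label{eq:W}
W\cdot\nabla\bar y=-\frac m2,\qquad W\cdot\nabla m\ge m\Bigl(\frac12-\theta\Bigr),\qquad\Div W\ge\frac12-d\theta\quad\text{a.e.}
\end{equation}
The second relation holds everywhere for each affine function that is active in the minimum $m$.

Write $B_i=a_i+A_i[0,1]^d$ with a diagonal matrix $A_i$, and let $\ell_i$ be the longest side of $B_i$. Define $w\in V_C$ by $w(a_i+A_iy)\coloneqq A_iW(y)$ on the boxes and by zero elsewhere. We set
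\[
g\coloneqq w+\eta u
\]
with a small constant $\eta>0$. With $\theta_0\coloneqq1/(4d)$, the \emph{core} of $B_i$ is the closed subset on which $m\ge\theta_0\bar y$. We claim that a trajectory of $g$ that starts in this core is within $\delta$ of $a_i'$ at all times $t\ge CD$.

Let $y_*\coloneqq\rho/(2d\ell_i)$. Since $u_0(a_i)=0$, we have $|\dot y-W(y)|\le C\eta\bar y$ as long as $\bar y\ge y_*$. For small $\eta$, \eqref{eq:W} then shows that $m-\theta_0\bar y$ increases whenever $\theta\in[\theta_0/2,\theta_0]$. The trajectory thus remains in the core, where $\dot{\bar y}\le-\theta_0\bar y/4$. It reaches $\{\bar y\le y_*\}$ within time $C\ln(1/y_*)\le CD$. This part of $B_i$ lies within $\rho/2$ of $a_i$, so $u=\delta\tau_i$ and $\dot{\bar y}\le-c\eta\delta/\ell_i$ there. After a further time of at most $C/\eta$, the trajectory hits a face $\{y_j=0\}$. From this point, the trajectory of $\eta u$ has $y_j<0$ while $s=0$, and it has $s>0$ afterwards. It never meets a box again and hence is also the trajectory of $g$. Step~1 now proves the claim.

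\emph{Step 3: most points reach a nearby core.} Decrease $\eta$ such that $|\eta\Div u|\le\frac18$. By \eqref{eq:W}, $\Div g\ge\frac18$ a.e.\ in the boxes outside their cores, and $\Div g\ge-\frac18$ a.e.\ in $N$. Let $t_*(x)$ be the first time at which the trajectory of $x$ either lies in a core or has spent total time $1$ in $N$. Liouville's formula yields $\det\nabla X_t^g\ge\frac12\eu^{t/8}$ a.e.\ on $\{t_*>t\}$. Therefore
\begin{equation}\label{eq:expansion}
\int_{\{t_*>t\}}\varphi(X_t^g(x))\dd x\le2\eu^{-t/8}\int_\Omega\varphi\dd x\qquad\text{for all Borel functions }\varphi\ge0.
\end{equation}
Let $E$ be the set of points for which $t_*>8D$ or which spend total time $1$ in $N$ up to time $t_*$. We apply \eqref{eq:expansion} with $\varphi=1$, and with $\varphi=1_N$ integrated over $t$, to obtain $|E|\le2\eu^{-D}+16|N|$. The choice $\varphi=|g|^p$, Minkowski's inequality, and \ref{p:res} give
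\begin{equation}\label{eq:displacement}
\|X^g_{t_*}-\id\|_p\le\int_0^\infty(2\eu^{-t/8})^{1/p}\|g\|_p\dd t\le C\|h\|_p.
\end{equation}

\emph{Step 4: conclusion.} Let $v\coloneqq C_1Dg$ with a large constant $C_1$. For $x\notin E$, the point $x_*\coloneqq X^g_{t_*}(x)$ lies in the core of some $B_i$, and $|X_1^v(x)-a_i'|\le\delta$ by Step~2. Since $h$ and $f$ are Lipschitz, \ref{p:res} implies $|x-a_i|\le C(|x-x_*|+h(x))$ and
\[
|X_1^v(x)-f(x)|\le\delta+C_0h(f(a_i))+K|x-a_i|\le C\bigl(|x-x_*|+h(x)+h(f(x))\bigr).
\]
The assertion follows from \eqref{eq:displacement}, from $\|h\circ f\|_p^p\le K\|h\|_p^p$, and from the bound on $|E|$.
\end{proof}

\section{Construction of routing schemes}\label{sec:upper}

\subsection{Three and more dimensions}

Let $d\ge3$. For a large integer $n$, set $\Lambda\coloneqq3^{n/(2d)}$ and $w_k\coloneqq3^{-k}3^{(k-n)/(2d)}$. Let $E_k$ be the union of the edges of the grid $3^{-k-2}\mathbb Z^d$ in $\overline\Omega$, and define
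\[
h\coloneqq\max\Bigl\{3^{-n},\ \max_{0\le k\le n}\bigl(w_k-\dist(\cdot,E_k)\bigr)\Bigr\}.
\]
The $w_k$-neighborhood of $E_k$ has volume at most $C(3^kw_k)^{d-1}$. Since $q\le dp$, it follows that
\begin{equation}\label{eq:hnorm}
\|h\|_p^p\le3^{-np}+C\Lambda^{-q}\sum_{k=0}^n3^{-k(p-q/(2d))}\le C\Lambda^{-q}.
\end{equation}

Starting from $\overline\Omega$, we build a tree of closed triadic cubes. A cube of level $k$, i.e., of side $3^{-k}$, is \emph{terminal} if $h\ge3^{-k}$ on all of it. Otherwise it is divided into $3^d$ children. This process stops by level $n$, and the root is not terminal. Since $h$ is $1$-Lipschitz, $h\le C3^{-k}$ on every cube of level $k$ in the tree. Finally, we divide each terminal cube once more and call its children \emph{leaves}.

A cube $Q=a+3^{-k}[0,1]^d$ has the two \emph{hubs} $z_Q^\nu\coloneqq a+\nu3^{-k-1}\mathbf 1$, $\nu\in\{1,2\}$. For each child $Q'$ of $Q$, we join $z_{Q'}^\nu$ to $z_Q^\nu$ by the staircase of $d$ segments that changes the coordinates $1,\dots,d$ in this order. These segments are called \emph{roads} of level $k$. For $\nu=1$, they are directed towards $z_Q^1$. For $\nu=2$, they are directed towards $z_{Q'}^2$, and they are omitted if $Q'$ is a leaf. We add a \emph{bridge} of $d$ roads of level $0$ from $\frac13\mathbf 1$ to $\frac23\mathbf 1$, which changes the coordinates in the order $1,d,2,\dots,d-1$. The coordinate hyperplanes through $z_R^1$ cut each leaf $R$ into $2^d$ \emph{cells}.

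By construction, a road $S$ of level $k$ has length at most $3^{-k}$, is a union of edges of $3^{-k-2}\mathbb Z^d$, and satisfies
\begin{equation}\label{eq:road}
w_k\le h\le C3^{-k}\ \text{ on }S,\qquad\dist(S,\partial\Omega)\ge3^{-k-2}.
\end{equation}

\begin{lemma}\label{lem:roads}
\begin{enumerate}[label=(\roman*)]
\item The levels of intersecting roads differ by at most one.
\item Roads with more than one common point have the same direction.
\item No road meets the interior of a cell.
\end{enumerate}
\end{lemma}

\begin{proof}
If $3\nmid j$, we say that $j3^{-l}$ has order $l$ and type $j\bmod3$. On a staircase road of level $k$ parallel to the $i$th axis, all constant coordinates have type $\nu$. Those with index less than $i$ have order $k+1$, and the others have order $k+2$. On the bridge, the constant coordinates have order $1$. Since $d\ge3$, some coordinate is constant on both of any two roads, which gives (i).

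The line containing a staircase road determines $\nu$ and $k$. Two overlapping staircase roads thus belong to the same cube $Q$. They have a common endpoint, with $i$th coordinate $(z_Q^\nu)_i$, and both point towards it or both point away from it. A staircase road whose constant coordinates all have order $1$ is parallel to the $d$th axis. It does not overlap the bridge, since the bridge road parallel to this axis has constant coordinates of both types. This proves (ii).

Suppose that a road of level $k$ meets the interior of a leaf $R$ of level $l$. It belongs to an ancestor of $R$, so $k\le l-1$, and its constant coordinates have order at least $l+1$. Hence $k=l-1$, the ancestor is terminal, and $\nu=1$. The constant coordinates then have order $l+1$ and type $1$, so they are those of $z_R^1$. This proves (iii).
\end{proof}

Let $\mathcal Z$ consist of all endpoints of roads and all points that form the entire intersection of two roads. On a road with unit direction $\tau$, we set $u_0\coloneqq\min(h,\dist(\cdot,\mathcal Z))\,\tau$. This is well defined by Lemma~\ref{lem:roads}\,(ii).

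\begin{lemma}\label{lem:speed}
The field $u_0$ is $C$-Lipschitz on the union of the roads. For a road $S$ of level $k$ and $\delta\in(0,\frac12)$,
\[
\int_S\frac{\dd\mathcal H^1}{|u_0|+\delta}\le C\Bigl(\frac{3^{-k}}{w_k}+\ln\frac1\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x\in S$ and $y\in S'$ for roads of levels $k\le j$. As $|u_0|$ is $1$-Lipschitz, it suffices to show $|u_0(y)|\le C|x-y|$ if the directions differ. If the roads are disjoint, then $|x-y|\ge3^{-j-2}\ge c\,h(y)$ by \eqref{eq:road}. Otherwise they meet in a single point $z\in\mathcal Z$, and $|x-y|\ge|y-z|$.

Each $z\in\mathcal Z$ belongs, for some $j$, both to a road of level $j$ and to $3^{-j-2}\mathbb Z^d$. If $z\in S$, then $j\le k+1$ by Lemma~\ref{lem:roads}\,(i). Hence $\mathcal Z\cap S$ has at most $28$ points. If $z\notin S$ and $x\in S$, then $|x-z|\ge3^{-\max(j,k)-2}\ge c\min(h(x),h(z))$, and thus $|x-z|\ge c\,h(x)$. It follows that $|u_0|\ge c\min(w_k,\dist(\cdot,\mathcal Z\cap S))$ on $S$, which gives the estimate.
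\end{proof}

Many cells use the same roads. We separate their paths by giving each cell its own slightly translated copy of the network.

\begin{proposition}\label{prop:upper3}
Let $d\ge3$ and $f\in\mathcal F_K$. Then $e_p(f,L)\le CL^{-q/p}$ for all $L\ge1$.
\end{proposition}

\begin{proof}
Let $\kappa\coloneqq3^{-n^2}$ and $\delta\coloneqq\kappa^2$. Number the cells, of which there are at most $C3^{dn}$. Moving all faces of the $i$th cell inwards by $\kappa$ gives a box $B_i$. Let $a_i$ be its corner next to the hub $z_R^1$ of its leaf $R$, and call the segment from $a_i$ to $z_R^1$ a \emph{stub}. On a stub, let $u_0$ be its unit direction times the distance to its endpoints. Let $G$ be the union of all roads and stubs.

If $x$ lies on this stub and $y\in G$ does not, then $y$ is outside the open cell by Lemma~\ref{lem:roads}\,(iii). Hence $|x-z_R^1|\le\sqrt d\,|x-y|$, and so $|u_0(x)|\le C|x-y|$. The same bound holds for $|u_0(y)|$, by symmetry if $y$ lies on a stub and because $z_R^1\in\mathcal Z$ otherwise. Thus $u_0$ is $C$-Lipschitz on $G$.

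Choose a terminal cube $P_i\ni f(a_i)$. Starting from $a_i$, follow the stub, the staircases with $\nu=1$ up to the root, the bridge, and the staircases with $\nu=2$ down to $a_i'\coloneqq z_{P_i}^2$. Erasing loops leaves a simple path $\Gamma_i$ that satisfies \ref{p:vel}. At most $3d$ roads of each level are used, so Lemma~\ref{lem:speed} gives
\[
\int_{\Gamma_i}\frac{\dd\mathcal H^1}{|u_0|+\delta}\le C\sum_{k=0}^n\bigl(3^{(n-k)/(2d)}+n^2\bigr)\le C\Lambda\eqqcolon D .
\]

Since $d\ge3$, there is a unit vector $\xi$ that is not in the span of any two of the directions in \ref{p:shape}. The set $G$ is a union of edges and diagonals of cubes of the grid $\kappa\mathbb Z^d$. Two such pieces either have distance at least $c\kappa$, or they meet, in which case differences of their points lie in one of these spans. Therefore
\begin{equation}\label{eq:layers}
|x-y|+|t|\le C|x-y+t\xi|\qquad\text{for all }x,y\in G,\ |t|\le c\kappa.
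\end{equation}
We now translate $B_i$, $\Gamma_i$, and the field $u_0|_{\Gamma_i}$ by $i\kappa^{3/2}\xi$. All these translations have length $o(\kappa)$ as $n\to\infty$. By \eqref{eq:layers}, different translated paths have distance at least $c\kappa^{3/2}\ge\delta$, and the translated fields together form a $C$-Lipschitz field. By \eqref{eq:road}, it extends to $u_0\in V_{C}$ with $|u_0|\le Ch$. The other lengths and distances in \ref{p:sep} are at least $c\kappa$, and \ref{p:shape} holds by construction. Property \ref{p:res} holds for large $n$ since $h$ dominates the side length on each terminal cube.

We have $|N|\le C3^n\kappa$. Theorem~\ref{thm:real} and \eqref{eq:hnorm} thus give $e_p(f,C\Lambda)\le C\Lambda^{-q/p}$ for all large $n$. The claim follows because $e_p(f,\cdot)$ is bounded and nonincreasing.
\end{proof}

\subsection{Two dimensions}

In the plane, translation does not separate paths that cross. We use nested parallels of a single curve instead.

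\begin{proposition}\label{prop:upper2}
Let $d=2$ and $f\in\mathcal F_K$. Then $e_p(f,L)\le C(\ln L/L)^{1/2}$ for all $L\ge2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a double spiral.} Divide $\Omega$ into $n^2$ squares, where $n=4m+2$ is large. In this step, we use coordinates with origin at the center of $\Omega$ and unit length $1/n$. For $1\le k\le2m$, consider the lattice path
\[
(k,2-k)\to(k,k)\to(-k,k)\to(-k,-k)\to(k+2,-k).
\]
Its end is the start of the path with index $k+2$, and it crosses the $\ell^\infty$-circle of radius $k+1$ at the one lattice point that the path with index $k+1$ omits. The even and the odd indices thus form two disjoint spirals. We stop the two outermost paths at $(k,-k)$ and extend the even one to $(2m,1-2m)$. At the center, we let the odd spiral start at $(0,1)$ and connect the spirals by $(2,0)\to(0,0)\to(0,1)$.

Following the even spiral inwards and the odd spiral outwards gives a simple lattice path $\Sigma\subset\Omega$ with at most $n^2$ edges. Each square has exactly one corner with two even coordinates, its \emph{marked corner}, and this corner lies on the inward part. Every point of $\Omega$ is within a bounded number of units of the outward part.

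\emph{Step 2: the paths.} Let $\kappa\coloneqq n^{-1-p}$, $\delta\coloneqq\kappa/(2n^2)$, and $h\equiv1/n$. For $0<t\le\kappa$, the path $\Sigma$ has a left and a right polygonal parallel at $\ell^\infty$-distance $t$. Their vertices lie in the union $F$ of the diagonals of all squares. Near its marked corner, each square is crossed by exactly one of the two parallels. Number the squares $Q_i$ in the order in which $\Sigma$ visits their marked corners $z_i$. Squares at the same corner and on the same side of $\Sigma$ are numbered in the order in which the parallel crosses them.

Let $B_i$ be $Q_i$ with all sides moved inwards by $\kappa$, and let $a_i$ be its corner next to $z_i$. The path $\Gamma_i$ begins with a stub from $a_i$ towards $z_i$, which ends on the parallel at distance $i\delta\le\kappa/2$. It then follows this parallel to a point $a_i'\in F$ next to the outward part with $|a_i'-f(a_i)|\le C/n$.

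The parallel parts of different paths have distance at least $\delta$. Let $x$ lie on the $i$th stub, at $\ell^\infty$-distance $t\in[i\delta,\kappa]$ from $\Sigma$ and from $\partial Q_i$. By the numbering, neither the other stubs nor the paths $\Gamma_j$ with $j>i$ enter the open quarter of $Q_i$ at $z_i$. Hence
\begin{equation}\label{eq:stub}
|x-y|\ge\begin{cases}t-j\delta&\text{if $y$ lies on the parallel part of $\Gamma_j$ with $j\le i$},\\ t&\text{if $y$ lies on another stub or on $\Gamma_j$ with $j>i$}.\end{cases}
\end{equation}
Thus different paths have distance at least $\delta$. The other requirements in \ref{p:shape} and \ref{p:sep} follow from $\delta\le i\delta\le\kappa/2$ and $\kappa=o(1/n)$.

\emph{Step 3: the velocity.} Let $u_0$ point in the direction of travel. On a stub, its length is the distance to the endpoints, and on the parallel parts it is $\dist(\cdot,F)\le1/n$. Two points of parallel parts that have distance less than $1/(2n)$ and lie in the same component of $\Omega\setminus F$ have the same direction of travel. Hence $u_0$ is $C$-Lipschitz on the parallel parts. By \eqref{eq:stub}, and since the stubs lie in $F$, it is $C$-Lipschitz on $\bigcup_i\Gamma_i$. After extension, \ref{p:vel} and \ref{p:res} hold.

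Each parallel meets $F$ at most $Cn^2$ times, always at the angle $\pi/4$. The stub and each piece between consecutive meetings contribute at most $C\ln(1/\delta)$ to the integral in \ref{p:time}. We may thus take $D=Cn^2\ln n$. Since $|N|\le4n^{-p}$, Theorem~\ref{thm:real} gives $e_p(f,Cn^2\ln n)\le C/n$, which implies the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{smooth deformation} is the time-one map of a time-dependent field in $C_c^\infty([0,1]\times\Omega)^d$. These maps form a group. We use the disc theorem \cite[Chap.~8]{Hirsch}: two orientation-preserving embeddings of finitely many disjoint closed $d$-balls into a connected open subset of $\Omega$ differ by a smooth deformation with compact support in that subset.

By monotonicity, it suffices to prove the lower bounds for integers $L$. Given a smooth deformation $f$ and $v\in V_L$, let $e\coloneqq|X_1-f|$ and $Y\coloneqq X_{1/(ML)}$, where $M\ge2$ is a large integer that depends only on $f$. Then $Y$ and $Y^{-1}$ are $2$-Lipschitz, and $|Y-\id|\le1/M$. Since $Y$ commutes with $X_1$,
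\begin{equation}\label{eq:commutator}
\Theta\coloneqq|Y\circ f-f\circ Y|\le2e+e\circ Y.
\end{equation}

\subsection{Transformations in three and more dimensions}

Let $\mathbb T\coloneqq\R/\mathbb Z$. A \emph{solid torus} $U$ is the image of $\mathbb T\times Q$, for a convex body $Q\subset\R^{d-1}$, under a smooth embedding of a neighborhood. Its \emph{angle} $\psi$ is the $\mathbb T$-coordinate. The following form of the solenoid construction is classical; see Appendix~\ref{app:solenoid}.

\begin{lemma}[cf.\ \cite{Smale}]\label{lem:solenoid}
Let $d\ge3$. Every ball in $\Omega$ contains a solid torus $U$ and supports a smooth deformation $F$ such that $F(U)\subset\operatorname{int}U$ and $\psi\circ F=2\psi$ near $U$.
\end{lemma}

We use one attracting and one repelling solenoid. Each of them limits the speed of an approximating flow in its angle, and we arrange that a small ball cannot be left without changing one of the two angles.

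\begin{proposition}\label{prop:lower3}
Let $d\ge3$. There is a smooth deformation $f$, independent of $p$, such that $e_p(f,L)\ge cL^{-q/p}$ for all $L\ge1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the deformation.} Take $(U_\pm,\psi_\pm,F_\pm)$ from Lemma~\ref{lem:solenoid} in two disjoint balls. Let $f\coloneqq G\circ F_+\circ F_-^{-1}$, where $G$ is a smooth deformation with compact support in the connected open set $\Omega'\coloneqq\Omega\setminus(F_+(U_+)\cup U_-)$. Then $f=F_+$ near $U_+$, and $f^{-1}=F_-$ near $U_-$.

Choose positively oriented local coordinates $y$ centered at a point of $\operatorname{int}U_-\setminus F_-(U_-)$, and $y'$ centered at a point of $\operatorname{int}U_+\setminus F_+(U_+)$, such that $y_1$ and $y_1'$ agree with $\psi_-$ and $\psi_+$ up to constants. Let $O\coloneqq\{|y|\le2\rho\}$ for a small fixed $\rho$. Then $F_+F_-^{-1}(O)\subset\Omega'$. By the disc theorem, we can choose $G$ such that $f|_O$ is given by $y'=(y_1+|y|^2,y_2,\dots,y_d)$. Thus $f(O)\subset U_+$, and
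\begin{equation}\label{eq:tangency}
\psi_+\circ f-\psi_-=|y|^2+\mathrm{const}\qquad\text{on }O.
\end{equation}

\emph{Step 2: the angular displacements are small.} Let $v\in V_L$ and $\Theta^*\coloneqq\Theta+\Theta\circ f^{-1}$. This function is bounded by $C$ and $C$-Lipschitz, and $\|\Theta^*\|_p\le C\|e\|_p$ by \eqref{eq:commutator}. Moreover, $|Y\circ F-F\circ Y|\le C\Theta^*$ for both $F=f$ and $F=f^{-1}$. Fix one of the two signs and omit it from the notation. For $x\in U$ and $s\in\mathbb T$, set
\[
a(x)\coloneqq\dist_{\mathbb T}(\psi(Y(x)),\psi(x)),\qquad A(s)\coloneqq\max_{U\cap\{\psi=s\}}a,\qquad H(s)\coloneqq\max_{U\cap\{\psi=s\}}\Theta^*.
\]
For large $M$, these functions are well defined and $C$-Lipschitz, and $a<\frac14$. Since $F$ doubles the angle, $2a(x)\le a(F(x))+C\Theta^*(x)$. Hence $2A(s)\le A(2s)+CH(s)$. The map $s\mapsto2s$ preserves the measure on $\mathbb T$, so $\int A\le C\int H$.

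On the slice $U\cap\{\psi=s\}$, the Lipschitz function $\Theta^*$ is at least $H(s)/2$ on a set of $(d-1)$-dimensional measure at least $cH(s)^{d-1}$. Thus $\int H^q\le C\|\Theta^*\|_p^p$, and for both signs we obtain
\begin{equation}\label{eq:slices}
\int_{\mathbb T}(A+H)\dd s\le C\|e\|_p^{p/q}.
\end{equation}

\emph{Step 3: some trajectory leaves $O$.} We may assume that $\|e\|_p$ is less than a small constant. Since $f(O)\cap O=\emptyset$, there is then a point $x_0\in\{|y|\le\rho/2\}$ with $X_1(x_0)\notin O$. Let $x_j\coloneqq Y^j(x_0)$, and let $J\le ML$ be the first index with $x_J\notin\{|y|\le\rho\}$. For large $M$, we have $x_J\in O$. By \eqref{eq:tangency}, one of the sequences $s_j=\psi_-(x_j)$ and $s_j=\psi_+(f(x_j))$, each of which lies in a short arc of $\mathbb T$, satisfies $|s_J-s_0|\ge\rho^2/4$. For the corresponding sign,
\[
|s_{j+1}-s_j|\le A(s_j)+CH(s_j),
\]
where in the second case we use $\Theta(x_j)\le\Theta^*(f(x_j))$.

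Let $I_j$ be the interval between $s_j$ and $s_{j+1}$. Since $A+H$ is $C$-Lipschitz, $\int_{I_j}(A+H)\ge c|I_j|^2$. By the Vitali covering lemma, a disjoint subfamily of the $I_j$ has total length at least $\rho^2/12$. It has at most $ML$ members, so the Cauchy--Schwarz inequality gives $\int_{\mathbb T}(A+H)\ge c/L$. Together with \eqref{eq:slices}, this proves the claim.
\end{proof}

\subsection{Transformations in two dimensions}

We use the following consequence of the Hanani--Tutte theorem \cite{Tutte}: for every continuous map of the complete bipartite graph $K_{3,3}$ into the plane, there are two edges without a common vertex whose images intersect. A flow that approximates a horseshoe too well would give a map that violates this.

\begin{proposition}\label{prop:lower2}
Let $d=2$ and $s>\frac12$. There is a smooth deformation $f$ such that $e_1(f,L)\ge cL^{-s}$ for all $L\ge1$.
\end{proposition}

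\begin{proof}
\emph{Step 1: a random path.} Identify a closed square in $\Omega$ with $[0,1]^2$ by a similarity, which only affects constants. For $\mu<\frac12$ close to $\frac12$, let
\[
R_0\coloneqq[0,\mu]\times[0,1],\qquad R_1\coloneqq[1-\mu,1]\times[0,1],\qquad A\coloneqq\operatorname{diag}(\mu^{-1},\mu).
\]
By the disc theorem, there is a smooth deformation with $f(x)=Ax$ near $R_0$ and $f(x)=\mathbf 1+A(x-\mathbf 1)$ near $R_1$.

Let $v\in V_L$, $n\in\mathbb N$, and $r\coloneqq\mu^n$. For a word $\omega\in\{0,1\}^{4n}$, the points $x$ with $f^j(x)\in R_{\omega_j}$ for $0\le j<4n$ form a vertical strip of area $\mu^{4n}$. Choose $\omega$ uniformly at random, choose $z_0$ uniformly in its strip, and set $z_j\coloneqq f^j(z_0)$. Since $f$ is injective and $\det A=1$, each $z_j$, $0\le j\le4n$, has a density bounded by $H\coloneqq(2\mu)^{-4n}$.

Let $\omega'$ and $\omega''$ be the two halves of $\omega$. The first half confines $z_n$ to a square of side $r$ with center $P(\omega')$, and the second half confines $z_{3n}$ to such a square with center $P(\omega'')$. We form the path
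\[
P(\omega')\to z_n\rightsquigarrow X_1(z_n)\to z_{n+1}\rightsquigarrow X_1(z_{n+1})\to\dots\to z_{3n}\to P(\omega''),
\]
where $\rightsquigarrow$ is a trajectory of $v$ and $\to$ is a straight segment. We call it \emph{good} if $e(z_j)\le r$ and $e(Y(z_j))\le r$ for all $0\le j<4n$. By Markov's inequality, this fails with probability at most $CnH\|e\|_1/r$. The straight segments of a good path lie in the closed balls of radius $r$ around $z_n,\dots,z_{3n}$.

\emph{Step 2: the field is slow in these balls.} Let $\Delta\coloneqq Y-\id$. For large $M$, the map $f$ is affine between $z_j$ and $Y(z_j)$. On a good path, \eqref{eq:commutator} thus gives $|\Delta(z_{j+1})-A\Delta(z_j)|\le3r$. For the two components of $\Delta$, this implies
\[
|\Delta_1(z_j)|\le\mu|\Delta_1(z_{j+1})|+3r,\qquad|\Delta_2(z_{j+1})|\le\mu|\Delta_2(z_j)|+3r.
\]
Iterating each inequality $n$ times yields $|\Delta(z_j)|\le Cr$ for $n\le j\le3n$. By \eqref{eq:taylor}, $|v|\le CLr$ in the balls of radius $r$ around these points.

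\emph{Step 3: independent good paths rarely meet.} Consider two independent random paths with points $z_j$ and $z_k'$. Two of their trajectories meet only if $z_k'$ lies on the complete orbit of $z_j$, which has probability zero. Suppose that both paths are good and that $|X_t(z_j)-z_k'|\le r$ for some $t\in[0,1]$ and $n\le j,k\le3n$. By Step~2 and \eqref{eq:taylor}, $z_k'$ is then within $Cr$ of one of the points $X_{i/L}(z_j)$, $0\le i\le L$. For fixed $j,k$, the latter event has probability at most $CHLr^2$. An intersection of two straight segments also implies such an event, with $i=0$. By symmetry, the probability that both paths are good and meet is at most $Cn^2HLr^2$.

\emph{Step 4: conclusion.} Choose six independent uniform words $\omega_i',\omega_j''\in\{0,1\}^{2n}$, $1\le i,j\le3$. For each pair $(i,j)$, construct a path with the word $\omega_i'\omega_j''$, using independent random positions within the strips. This defines a continuous map of $K_{3,3}$ into the plane, and edges without a common vertex are independent. Since two such edges always meet,
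\[
1\le CnH\|e\|_1/r+Cn^2HLr^2 .
\]
We have $H=r^{-\eta}$ with $\eta\coloneqq4\ln(2\mu)/\ln\mu>0$, and $n^2\le Cr^{-\eta}$. Hence $1\le Cr^{-1-2\eta}\|e\|_1+CLr^{2-2\eta}$. Taking the least $n$ for which the last term is at most $\frac12$, we obtain
\[
\|e\|_1\ge cL^{-(1+2\eta)/(2-2\eta)}.
\]
The claim follows since $\eta\to0$ as $\mu\to\frac12$.
\end{proof}

\subsection{Gray-value images}

A scalar image does not determine the transformation, since a point may be sent to any location with the right gray value. The preceding bounds therefore do not apply to such images. Let $\mathcal P$ be the set of pairs $(\phi_0,\tar)$ such that $\phi_0:\overline\Omega\to\R$ is $1$-Lipschitz and is transported to $\tar$ in unit time by a continuous time-dependent field $b$ with $b(t,\cdot)\in V_1$ for all $t$.

\begin{proposition}\label{prop:gray}
Let $d\ge2$. For every $L\ge1$, there is a pair in $\mathcal P$ with $\mathcal M_p(\phi_0,\tar,L)\ge cL^{-q/p}$.
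\end{proposition}

\begin{proof}
\emph{Step 1: the images.} Move the origin to the center of $\Omega$. Let $I\coloneqq[\frac15,\frac3{10}]$, let $\zeta\ge0$ be a nonzero smooth function supported in $I$, and let $\chi\in C_c^\infty((0,\frac12))$ equal $1$ on $[\frac1{10},\frac25]$. For $r\in(0,1]$ and $g\coloneqq\id+\epsilon\zeta$, set
\[
\phi_0(x)\coloneqq|x|,\qquad\tar(x)\coloneqq g(|x|)+\epsilon r\chi(|x|)\sum_{j=1}^d\cos\frac{x_j}r .
\]
Fix $\epsilon>0$, independently of $r$, such that $g'\ge\frac12$ and $z(x)\coloneqq(\tar(x)-|x|)x/|x|$ belongs to $V_{1/2}$. Then $g(I)=I$ and $\tar=\phi_0\circ(\id+z)$. The maps $\id+tz$ form the flow of the fields $z\circ(\id+tz)^{-1}\in V_1$. Reversing time shows that $(\phi_0,\tar)\in\mathcal P$.

Fix $s_0\in I$ and $c_1>0$ with $g(s_0)=s_0+5c_1$. We take $r\coloneqq c_1/(\lambda L)$ with a large constant $\lambda$. For $v\in V_L$, let $E\coloneqq|X_1|-\tar$, and consider the $1$-Lipschitz function $R(s)\coloneqq L^{-1}\max_{|x|=s}|v(x)|\le\frac12$. Define
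\[
S\coloneqq\{s\in I:R(s)\ge\lambda r\},\qquad S'\coloneqq\{s\in S:R(g(s))\le4R(s)\}.
\]

\emph{Step 2: the set $S'$ is large.} We may assume that $|E(x)|\le c_1$ for some $x$ with $s_0\le|x|\le s_0+c_1$, since otherwise $\|E\|_p\ge c$. For large $\lambda$, this gives $|X_1(x)|\ge s_0+3c_1$. The trajectory of $x$ thus crosses all radii in $[s_0+c_1,s_0+3c_1]\subset I$. The radii that it visits with speed less than $c_1$ have measure at most $c_1$, so $|S|\ge c_1$. Moreover, $g(S\setminus S')\subset S$, and hence $\int_{S\setminus S'}R\le\frac14\int_{S\setminus S'}R\circ g\le\frac12\int_SR$. It follows that
\begin{equation}\label{eq:large}
\int_{S'}R\dd s\ge\frac12\int_SR\dd s\ge cr.
\end{equation}

\emph{Step 3: each $s\in S'$ causes an error.} Write $R=R(s)$, and choose $x_s$ with $|x_s|=s$ and $v(x_s)=LR\,\xi$ for a unit vector $\xi$. The open ball $B(x_s,R)$ lies in $\Omega$, since $v$ does not vanish on it. We claim that
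\begin{equation}\label{eq:local}
\int_{B(x_s,R)}|E|^p\dd x\ge cr^pR^d .
\end{equation}
Let $t\coloneqq r/(LR)$, so that $Lt\le1/\lambda$, and write $\mathcal D\varphi\coloneqq\varphi\circ X_t+\varphi\circ X_{-t}-2\varphi$. Consider the points $x\in B(x_s,\eta R)$ with $\cos(x_j/r)\ge\frac12$ for all $j$. We first choose $\eta$ small and then $\lambda$ large. Since $R\ge\lambda r$, these points then have measure at least $cR^d$. For each of them, \eqref{eq:taylor} gives $|X_{\pm t}(x)-(x\pm r\xi)|\le(\eta+2/\lambda)r$. As $\sum_j(1-\cos\xi_j)\ge\frac13$, we obtain
\[
\mathcal D\tar(x)\le-\epsilon r/3+C(\eta+1/\lambda+r)r\le-\epsilon r/4.
\]
Suppose that $|E(x)|\le r$, and let $y\coloneqq X_1(x)$. Then $\bigl||y|-g(s)\bigr|\le CR$, and so $|v(y)|\le CLR$ because $s\in S'$. Since $X_1$ commutes with $X_{\pm t}$, the triangle inequality and \eqref{eq:taylor} yield
\[
\mathcal D|X_1|(x)\ge-|X_t(y)+X_{-t}(y)-2y|\ge-2Lt^2|v(y)|\ge-Cr/\lambda\ge-\epsilon r/8.
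\]
Thus $|E(x)|>r$ or $\mathcal DE(x)\ge\epsilon r/8$. In both cases, $|E|\ge cr$ at one of the points $x$, $X_t(x)$, $X_{-t}(x)$. These lie in $B(x_s,R)$, and $X_{\pm t}$ are $2$-Lipschitz, which proves \eqref{eq:local}.

\emph{Step 4: conclusion.} By the Vitali covering lemma, there are $s_i\in S'$ such that the intervals $(s_i-R_i,s_i+R_i)$, $R_i\coloneqq R(s_i)$, are disjoint and their fivefold enlargements cover $S'$. Then \eqref{eq:large} implies $\sum_iR_i^2\ge cr$. The balls $B(x_{s_i},R_i)$ are disjoint and $R_i\ge r$, so \eqref{eq:local} gives $\|E\|_p^p\ge cr^{p+d-2}\sum_iR_i^2\ge cr^q$.
\end{proof}

\section{Analysis of the image registration problem}\label{sec:registration}

We can now state the main result.

\begin{theorem}[approximation rates of stationary fields]\label{thm:main}
Let $\Omega=(0,1)^d$, $p\in[1,\infty)$, and $K\ge1$. The following estimates hold for all $L\ge2$, with constants independent of $L$.
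\begin{enumerate}[label=(\roman*)]
\item If $d\ge3$, then $e_p(f,L)\le CL^{-1-(d-1)/p}$ for all $f\in\mathcal F_K$. There is a smooth deformation $f$ with $e_p(f,L)\ge cL^{-1-(d-1)/p}$.
\item If $d=2$, then $e_p(f,L)\le C(\ln L/L)^{1/2}$ for all $f\in\mathcal F_K$. For every $s>\frac12$, there is a smooth deformation $f$ with $e_p(f,L)\ge cL^{-s}$.
\item If $d\ge3$, then
\[
cL^{-1-(d-1)/p}\le\sup_{(\phi_0,\tar)\in\mathcal P}\mathcal M_p(\phi_0,\tar,L)\le CL^{-1-(d-1)/p}.
\]
\end{enumerate}
The deformations in the lower bounds of (i) and (ii) do not depend on $L$.
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:upper3} and~\ref{prop:lower3}. Part (ii) follows from Propositions~\ref{prop:upper2} and~\ref{prop:lower2}, since $e_p\ge e_1$. For a pair in $\mathcal P$, Gr\"onwall's inequality gives $\tar=\phi_0\circ f$ with $f\in\mathcal F_{\exp(d)}$. Hence (iii) follows from (i) and Proposition~\ref{prop:gray}.
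\end{proof}

We return to problem \eqref{eq:problem}. With $E_\gamma(u)\coloneqq\gamma\ln\int_\Omega\exp(u/\gamma)\dd x$ for $\gamma>0$ and $E_0(u)\coloneqq\operatorname{ess\,sup}u$, the regularization term of \cite{HC} is
\begin{equation}\label{eq:psi}
\Psi_\gamma(v)\coloneqq\sum_{j=1}^d\sum_{\pm}\Bigl(E_\gamma(\pm v_j)+\sum_{i=1}^dE_\gamma(\pm\partial_iv_j)\Bigr).
\end{equation}
For $\gamma>0$, it admits fields that are not Lipschitz. The next lemma, proved in Appendix~\ref{app:relax}, shows that for small $\gamma$ these fields cannot improve the rates.

\begin{lemma}\label{lem:relax}
There is a $\gamma_0=\gamma_0(d)>0$ with the following property. Let $0\le\gamma\le\gamma_0$, $L\ge1$, and $v\in W_0^{1,1}(\Omega)^d$ with $\Psi_\gamma(v)\le L$. Then $v$ has a unique flow, the state in \eqref{eq:problem} for continuous $\phi_0$ is $\phi_0\circ X^v_{-t}$, and there is a $\tilde v\in V_{CL}$ with $\|X_{-1}^v-X_{-1}^{\tilde v}\|_\infty\le C\eu^{-L}$.
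\end{lemma}

\begin{corollary}[optimal value of the registration problem]
Let $d\ge3$, and let $j_{\alpha,\beta,\gamma}(\phi_0,\tar)$ be the optimal value of \eqref{eq:problem}. For all sufficiently small $\beta>0$, uniformly in $\gamma\in[0,\gamma_0]$,
\[
c\,\beta^{1-\frac1{p+d}}\le\sup_{(\phi_0,\tar)\in\mathcal P}\ \lim_{\alpha\to0^+}j_{\alpha,\beta,\gamma}(\phi_0,\tar)\le C\beta^{1-\frac1{p+d}}.
\]
The lower bound also holds for every fixed $\alpha>0$.
\end{corollary}

\begin{proof}
Let $L\coloneqq\beta^{-1/(p+d)}$, so that $L^{-q}=\beta L=\beta^{1-1/(p+d)}$. Every $v\in V_L$ is a uniform limit of fields in $V_L\cap C_c^\infty(\Omega)^d$. To see this, compose $v$ with the $1$-Lipschitz map $\xi\mapsto(1-t/|\xi|)_+\xi$ for small $t>0$ and mollify. For such fields, the last term in \eqref{eq:problem} vanishes as $\alpha\to0^+$, and $\Psi_\gamma\le\Psi_0\le CL$. The upper bound thus follows from Theorem~\ref{thm:main}\,(iii).

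For the lower bound, take the pair from Proposition~\ref{prop:gray} for the Lipschitz constant $CL$ in Lemma~\ref{lem:relax}. If $\Psi_\gamma(v)>L$, the objective exceeds $\beta L$. Otherwise $\|\phi(\cdot,1)-\tar\|_p\ge cL^{-q/p}-C\eu^{-L}$, which gives the claim for small $\beta$.
\end{proof}

By comparison, each pair in $\mathcal P$ is matched exactly by a time-dependent field whose regularization cost $\beta\int_0^1\Psi_\gamma(b(t,\cdot))\dd t$ is at most $C\beta$.

\section{Conclusion}

A single stationary field can approximate every bi-Lipschitz transformation in $L^p$, but its Lipschitz constant must in general grow like a power of the inverse error. We have determined this power in every dimension $d\ge2$, and for $d\ge3$ also for Lipschitz gray-value images and for the relaxed regularization.

Several questions remain open. In the plane, we have found the exponent for transformations but not the exact order. For planar gray-value images, Propositions~\ref{prop:upper2} and~\ref{prop:gray} only place the exponent between $\frac12$ and $1+\frac1p$. The images in Proposition~\ref{prop:gray} depend on $L$, so a fixed smooth gray-value pair may admit a faster rate. Finally, our fields compress volume strongly, and the upper bounds do not cover constraints on the divergence.

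\appendix

\section{Proof of Lemma~\ref{lem:solenoid}}\label{app:solenoid}

By scaling, it suffices to work with compactly supported fields on $\R^d$. First let $d=3$. Let $\iota:\mathbb T\times\{z\in\mathbb C:|z|\le2\}\to\R^3$ be a standard unknotted embedding, and let $U\coloneqq\iota(\mathbb T\times\{|z|\le1\})$. For $k\in\mathbb Z$, the map
\[
S_k(s,z)\coloneqq\bigl(2s,\ \tfrac12\eu^{2\pi\mathrm is}+\tfrac1{10}\eu^{2\pi\mathrm iks}z\bigr)
\]
is an orientation-preserving embedding of $\mathbb T\times\{|z|\le2\}$ into $\mathbb T\times\{|z|<1\}$. The core curve of $\iota\circ S_k$ is a $(2,1)$ torus knot and hence unknotted. Changing $k$ by one changes the framing by one, so for a suitable $k$ the embeddings $\iota$ and $\iota\circ S_k$ define isotopic framed knots. Uniqueness of tubular neighborhoods and the isotopy extension theorem \cite[Chaps.~4 and~8]{Hirsch} give a compactly supported time-dependent field $b$ whose time-one map satisfies $F\circ\iota=\iota\circ S_k$.

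For $d>3$, write $x=(x',x'')\in\R^3\times\R^{d-3}$. Use the solid torus $U\times[-1,1]^{d-3}$ and the field $(b(t,x'),-x'')$, cut off outside a large ball. \qed

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

The case $\gamma=0$ is clear, so let $0<\gamma\le1$ and extend $v$ by zero. By Jensen's inequality, $E_\gamma(v_j)+E_\gamma(-v_j)\ge0$ and $E_\gamma(\pm\partial_iv_j)\ge0$. Hence $\int_\Omega\exp(|\partial_iv_j|/\gamma)\dd x\le2\eu^{L/\gamma}$. Applying Jensen's inequality again, the mean of $|\nabla v|$ over any ball of radius $s\le1$ is at most $CL_s$, where $L_s\coloneqq L+\gamma\ln(1/s)$.

The mollification of $v$ at scale $s$ is therefore $CL_s$-Lipschitz and differs from $v$ by at most $C\int_0^sL_t\dd t\le CsL_s$. In particular, $v$ is log-Lipschitz and has a unique flow by Osgood's criterion. Composing the mollification with $\xi\mapsto(1-CsL_s/|\xi|)_+\xi$ gives a field $v^s\in V_{C_1L_s}$ with $\|v^s-v\|_\infty\le CsL_s$. By Gr\"onwall's inequality,
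\[
\|X_t^v-X_t^{v^s}\|_\infty\le Cs\,\eu^{C_1L_s}\qquad\text{for }|t|\le1.
\]
Let $\gamma\le\gamma_0\coloneqq1/(2C_1+1)$. The choice $s=\eu^{-L/\gamma}$ gives $L_s=2L$ and yields the required field $\tilde v$. As $s\to0$, the flows converge uniformly, and $v^s\to v$ in $W^{1,1}(\Omega)^d$. By the stability result in \cite[Sec.~5.3]{HC}, $L^1$-convergence of such fields and of their divergences implies convergence of the states in $C([0,1],L^p(\Omega))$. Hence the state for $v$ is $\phi_0\circ X^v_{-t}$. \qed

\end{document}
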